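\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Distributed Projection-free Dynamics\\ Can Converge to the Global Maximizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the distributed Frank-Wolfe dynamics of Chen, Yi, Hong and Chen can converge to the maximizer of the cost that it is meant to minimize. A single agent cannot, because its cost never increases. We prove that a network can, from an open set of initial states, although the gain vanishes and both consensus and gradient tracking succeed. Three agents with quadratic costs on a square suffice. More generally, on every polytope of even dimension, every generic interior maximizer attracts an open set once the cost is suitably divided among the agents of a directed ring. A second construction uses an undirected network and linear subproblems with unique solutions. It also applies to the discrete-time schemes, and it tolerates persistent errors in the subproblems and the gains. Both constructions survive all small $C^2$ perturbations of the costs.
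\end{abstract}

\section{Introduction}
In distributed optimization, agents minimize the average of their private costs by exchanging information with neighbors. Many algorithms combine consensus with an optimization step whose gain tends to zero. Communication is then much faster than optimization, so one expects the network to behave eventually like a single agent who knows the whole cost.

The Frank-Wolfe (FW) method \cite{fw} handles constraints by linear minimization in place of projection. Wai et al.\ \cite{wai} gave a decentralized discrete-time version. Chen, Yi, Hong and Chen \cite{chen}, building on the flow in \cite{jg}, gave a continuous-time version for weight-balanced digraphs and proved that it solves convex problems. Their proofs of consensus and gradient tracking do not use convexity of the costs. For nonconvex costs, the guarantees for distributed FW methods in \cite{wai,hou,jiang} concern first-order stationarity, which does not distinguish a minimizer from an interior maximizer.

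For gradient methods, more is known. Gradient descent almost surely avoids critical points with a direction of negative curvature, for small fixed steps \cite{lee} and for vanishing steps \cite{musat}. Saddle avoidance also holds for the normalized gradient flow \cite{murray}, for the distributed gradient flow with vanishing gain \cite{swenson}, and for gradient tracking with small steps over undirected and directed networks \cite{daneshmand}. Thus neither normalizing the gradient nor distributing it destroys the property.

The closest negative results that we know have other causes. Projected gradient descent can converge to a strict saddle on the boundary of the feasible set \cite{nouiehed}. Stochastic gradient descent with a large constant step can converge to a local maximizer \cite{ziyin}. For convex costs, a saddle-point dynamics can lose convergence on weight-balanced digraphs \cite{gc}.

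This leads to the following question. Each agent in \cite{chen} moves toward the point that is best for its estimate of the global gradient, and these estimates become exact. \emph{Can the agents nevertheless agree on the worst feasible point?}

\subsection*{Contributions}
We show that they can, from an open set of initial states. On a directed ring, every generic interior critical point with positive Hessian determinant, in every polytope, attracts an open set for a suitable division of the cost (\textit{Theorem \ref{thm1}}). This includes the maximizers in even dimension. On an undirected network of twelve agents, the dynamics of \cite{chen}, its discretization, and the recursion of \cite{wai} can all converge to the origin when asked to minimize $-\|x\|^2$ over a ball (\textit{Theorem \ref{thm2}}). Hence the guarantees of \cite{swenson,daneshmand} have no analogue for these methods, even for generic costs.

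The effect is created by the network, since centralized FW never increases a concave cost, whatever its step sizes. The reason is that linear minimization ignores the length of the gradient. When the distance to an interior critical point is comparable to the gain, disagreement among the agents influences the chosen directions as much as the true gradient does, however small the gain is.

The first construction uses the equivalent-control method for sliding modes \cite{utkin} and a theorem of Dobbins \cite{dobbins}. The second is akin to vibrational stabilization \cite{meerkov}, except that the algorithm generates the vibration itself.

\subsection*{Paper Organization}
Section \ref{sec2} recalls the algorithms and defines traps. Section \ref{sec3} proves the two theorems. Section \ref{sec4} works out the three-agent example, and Section \ref{sec5} discusses the limits of the results. Two lemmas are proved in the appendix.

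\subsection*{Notations}
Bold letters stack the agents' vectors, as in $\bm x=col\{x_1,\dots,x_N\}$. We write $1_N$ for the vector of ones, $\otimes$ for the Kronecker product, $\|\cdot\|$ for the Euclidean norm, $\ii$ for the imaginary unit, and ${}^*$ for the conjugate transpose. A matrix or polynomial is Hurwitz if all its eigenvalues or roots have negative real part. A vector $p$ exposes the face $\arg\max_{v\in\Omega}p^Tv$ of a convex set $\Omega$.

\section{Distributed Projection-free Dynamics and Its Traps}\label{sec2}
This section fixes the setting, which is that of \cite{chen} with smooth, possibly nonconvex costs.

\subsection{Problem Formulation}
A network of $N$ agents seeks to solve
$$\min_{x\in\Omega}F(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x),$$
where only agent $i$ knows $f_i$. The communication digraph $\mathcal G$ has weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. Put $\bm L=\mathcal L\otimes I_n$ and $G(\bm x)=col\{\nabla f_1(x_1),\dots,\nabla f_N(x_N)\}$.

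\begin{assumption}\label{ass}
\
\begin{itemize}
\item The set $\Omega\subset\mathbb R^n$ is compact and convex, with nonempty interior.
\item Each $f_i$ belongs to $C^2(\mathbb R^n)$.
\item $\mathcal G$ is strongly connected and $1_N^T\mathcal L=0$.
\item The gain $\beta(t)$ is positive and $C^2$, with $\dot\beta<0$, and $\beta$, $\dot\beta/\beta$ and $\ddot\beta/\dot\beta$ tend to zero.
\end{itemize}
\end{assumption}

The last condition covers $t^{-\gamma}$ for $0<\gamma\le1$, and in particular the gain $1/t$ suggested in \cite{chen}. It also covers $1/\log t$.

\subsection{Projection-free Dynamics}
\begin{algorithm}[H]
\caption{The dynamics of \cite{chen} for agent $i$}\label{alg}
\begin{align*}
\dot x_i&=\sum_{j=1}^Na_{ij}(x_j-x_i)+\beta(t)(v_i-x_i),& v_i&\in\arg\min_{v\in\Omega}z_i^Tv,\\
\dot y_i&=\sum_{j=1}^Na_{ij}(z_j-z_i),& z_i&=y_i+\nabla f_i(x_i).
\end{align*}
\end{algorithm}

The state space is $\mathcal S=\{(\bm x,\bm y):x_i\in\Omega,\ \sum_iy_i=0\}$, which is invariant \cite{chen}. A solution is an absolutely continuous curve that satisfies the equations almost everywhere. Solutions exist because the right-hand side is upper semicontinuous with compact convex values.

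\begin{definition}
A point $x^\circ$ is a \emph{trap} if, for every sufficiently large $t_0$, there is a nonempty open subset of $\mathcal S$ such that every solution starting there at time $t_0$ satisfies $x_i(t)\to x^\circ$ for all $i$. A nondegenerate interior critical point is a \emph{robust trap} if, for all costs sufficiently close to the $f_i$ in $C^2(\Omega)$, the nearby critical point of their average is a trap.
\end{definition}

Starting at $t_0$ amounts to using the admissible gain $\beta(t+t_0)$. For $\beta=1/t$, it also amounts to starting at time $1$ with all link weights multiplied by $t_0$, so faster communication does not remove a trap.

Nor does the initialization $\bm y=0$ of \cite{chen}. Adding $c_i^Tx$ to $f_i$, with $\sum_ic_i=0$, leaves $F$ unchanged and has the same effect as starting from $\bm y=\bm c$. Under that initialization, a trap therefore attracts the agents for an open set of initial decisions and linear terms.

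For $N=1$ we have $\frac{d}{dt}F(x)=\beta\nabla F(x)^T(v-x)\le0$. So a single agent never converges to a strict local maximizer from another point.

\subsection{Discretization}
Let $\bm W=I-\delta\bm L$ and $\eta^k=\delta\beta^k$. For undirected $\mathcal G$ and small $\delta>0$, the matrix $\bm W$ is symmetric and doubly stochastic. With $v_i^k\in\arg\min_{v\in\Omega}v^Tz_i^k$, the scheme of \cite{chen} is
\begin{equation}\label{d1}
\bm x^{k+1}=\bm W\bm x^k+\eta^k(\bm v^k-\bm x^k),\qquad
\bm z^{k+1}=\bm W\bm z^k+G(\bm x^{k+1})-G(\bm x^k).
\end{equation}
The recursion of \cite{wai}, written for its variables after averaging, is
\begin{equation}\label{d2}
\bm x^{k+1}=\bm W\big(\bm x^k+\eta^k(\bm v^k-\bm x^k)\big),\qquad
\bm z^{k+1}=\bm W\big(\bm z^k+G(\bm x^{k+1})-G(\bm x^k)\big).
\end{equation}
Traps of these schemes are defined as above, with $\bm y^k=\bm z^k-G(\bm x^k)$ and a starting index $k_0$.

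\section{Convergence Analysis}\label{sec3}
We first treat \textit{Algorithm \ref{alg}} on directed rings, and then undirected networks together with the discrete schemes.

\subsection{Traps of Algorithm \ref{alg}}
The directed ring is given by $(\bm L\bm x)_i=x_i-x_{i-1}$, with indices modulo $N$.

\begin{theorem}\label{thm1}
Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a polytope with nonempty interior, and let $\mathcal G$ be the directed ring with $N\ge n+3$. There are closed null sets $\mathcal X$ of points and $\mathcal H$ of symmetric matrices with the following property. Suppose that $F\in C^2(\mathbb R^n)$ has a critical point $x^\circ$ in the interior of $\Omega$ with
$$x^\circ\notin\mathcal X,\qquad \nabla^2F(x^\circ)\notin\mathcal H,\qquad \det\nabla^2F(x^\circ)>0.$$
Then there are quadratic functions $q_i$ with $\sum_iq_i=0$ such that $x^\circ$ is a robust trap for the costs $f_i=F+q_i$, for every gain in \textit{Assumption \ref{ass}}.
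\end{theorem}

In the trapped motion, $n$ of the points $v_i$ slide on edges of $\Omega$, and the others rest at vertices. To describe it, put
$$H_i=\nabla^2f_i(x^\circ),\qquad \bm H=\diag(H_1,\dots,H_N),\qquad \Sigma=\sum_{i=1}^NH_i.$$
Let $\Phi_1,\dots,\Phi_n$ be edges of $\Omega$ with linearly independent unit directions $e_1,\dots,e_n$, and let $\Phi_{n+1},\dots,\Phi_N$ be vertices. Let $E$ be the $nN\times n$ matrix whose $a$th column has $e_a$ in block $a$ and zeros elsewhere. Define
$$\Psi(s)=E^T(sI+\bm L)^{-1}\bm H(sI+\bm L)^{-1}E.$$
The following criterion holds on any network and is proved in the appendix.

\begin{lemma}\label{lem1}
Under \textit{Assumption \ref{ass}}, let $\Omega$ be a polytope and $x^\circ$ an interior critical point of $F$ with $\Sigma$ invertible. Suppose that $\bm v^\circ,\bm\xi,\bm p\in\mathbb R^{nN}$ satisfy:
\begin{itemize}
\item[(P1)] $v_i^\circ$ lies in the relative interior of $\Phi_i$, and $\bm L\bm\xi=\bm v^\circ-1_N\otimes x^\circ$;
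\item[(P2)] $p_i$ exposes $\Phi_i$, and $\bm L\bm p=\bm H\bm\xi$;
\item[(P3)] $e_a^TH_ae_a>0$ for $a\le n$, and $\det\Psi(s)\ne0$ whenever $\re s\ge0$ and $s\ne0$.
\end{itemize}
Then $x^\circ$ is a robust trap, and the trapped solutions satisfy $x_i(t)=x^\circ+\beta(t)\xi_i+o(\beta(t))$.
\end{lemma}

We prove \textit{Theorem \ref{thm1}} by constructing such data with $\Sigma=N\nabla^2F(x^\circ)$.

\noindent\textbf{Proof.}

i). \emph{The faces.} By \cite[Theorem 1]{dobbins}, every point of an $N$-dimensional polytope is the barycenter of $N$ points on its edges. Apply this to $\Omega\times[0,1]^{N-n}$ and project. We obtain points $v_i^\circ$ on edges of $\Omega$ with $\sum_iv_i^\circ=Nx^\circ$.

To each $v_i^\circ$ that is not a vertex, attach the direction of its edge. If these directions are dependent, move the points along a dependency, keeping their sum fixed, until one reaches a vertex. After finitely many such moves the directions are independent. If fewer than $n$ remain, then $x^\circ$ lies in one of finitely many proper affine subspaces. Let $\mathcal X$ consist of these subspaces and of the midpoints of pairs of vertices. For $x^\circ\notin\mathcal X$, renumbering gives faces $\Phi_i$ of the required form.

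From now on, write the $\xi_i$ in the basis $e_1,\dots,e_n$. For the other objects use the coordinates $(p_i)_a=e_a^Tp_i$ and $(H_i)_{ab}=e_a^TH_ie_b$, and likewise for $\Sigma$. The sign of $\det\Sigma$ is unchanged.

\noindent ii). \emph{The determinant on a ring.} Put $\nu=s+1$, so that $|\nu|>1$ in the region of (P3). The entries of $(sI+\mathcal L)^{-1}$ are
$$R_{il}=\frac{\nu^{N-1-((i-l)\bmod N)}}{\nu^N-1}.$$
Hence $\Psi_{ab}=\sum_lR_{al}R_{lb}(H_l)_{ab}$, where
$$R_{al}R_{lb}=\frac{\nu^{N-2+b-a}}{(\nu^N-1)^2}\times
\begin{cases}\nu^N,&b\le l\le a,\\ \nu^{-N},&a<l<b,\\ 1,&\text{otherwise.}\end{cases}$$
Suppose that a lower triangular matrix $C$ and the Hessians satisfy
\begin{equation}\label{pattern}
(H_l)_{ab}=0\ \text{ for } a<l<b,\qquad \sum_{l=b}^a(H_l)_{ab}=C_{ab}\ \text{ for } b\le a.
\end{equation}
The factors $\nu^{b-a}$ form a diagonal similarity, so
$$\det\Psi(s)=\frac{\nu^{n(N-2)}}{(\nu^N-1)^{2n}}\det\big(\Sigma+(\nu^N-1)C\big).$$
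Therefore (P3) holds if $C$ has positive diagonal and
\begin{equation}\label{place}
\det(\Sigma+\tau C)=(1+\tau)^n\det\Sigma\qquad\text{for all }\tau.
\end{equation}

\noindent iii). \emph{The matrix $C$.} Let $\Sigma'$ be the leading block of $\Sigma$ of order $n-1$, and let $h$ consist of the first $n-1$ entries of its last column. Let $\mathcal H$ be the set of Hessians for which
$$h,\ \Sigma'h,\ \dots,\ (\Sigma')^{n-2}h$$
are dependent in some ordered basis of unit edge directions. This is a finite union of proper algebraic sets.

Take $C$ equal to the identity except for its last row $(c_1,\dots,c_n)$. Expansion along that row gives
$$\det(\Sigma+\tau C)=\sum_{b=1}^n(\Sigma_{nb}+\tau c_b)g_b(\tau),$$
where $g_n=\det(\Sigma'+\tau I)$ and $(g_1,\dots,g_{n-1})^T=-\operatorname{adj}(\Sigma'+\tau I)h$.

The polynomials $g_1,\dots,g_{n-1}$ have degree at most $n-2$ and are independent. Indeed, if $\gamma^T(\Sigma'+\tau I)^{-1}h\equiv0$, then expansion at infinity makes $\gamma$ orthogonal to every $(\Sigma')^kh$, so $\gamma=0$. Since $g_n$ is monic of degree $n-1$, the $g_b$ form a basis of the polynomials of degree less than $n$. Both sides of \eqref{place} have the same constant term, so the $c_b$ can be chosen to satisfy it. Comparing leading coefficients gives $c_n=\det\Sigma>0$.

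\noindent iv). \emph{The vectors $\bm\xi$ and $\bm p$.} Since $\sum_i(v_i^\circ-x^\circ)=0$, the equation in (P1) has solutions $\xi_i=\xi_i^0+d$ with $d\in\mathbb R^n$ arbitrary. Choose $p_i$ exposing $\Phi_i$, and determine $d$ from
\begin{equation}\label{offset}
(C\xi_a)_a=-(p_{a-1})_a,\qquad a=1,\dots,n,
\end{equation}
where $p_0=p_N$. This linear system for $d$ has the invertible matrix $C$.

The admissible $p_N$ form an open set. For $2\le a\le n$, the admissible $p_{a-1}$ form a relatively open subset of the hyperplane $\{p:(p)_{a-1}=0\}$. Hence the right-hand sides of \eqref{offset} range over an open set, and so does $d$.

The vectors $\xi^0_{N-2},\xi^0_{N-1},\xi^0_N$ are distinct, because $x^\circ$ is neither a vertex nor the midpoint of two vertices. We can therefore choose $\bm p$ so that no coordinate of any $\xi_i$ vanishes and $\xi_{N-2},\xi_{N-1},\xi_N$ are pairwise linearly independent.

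\noindent v). \emph{The Hessians.} It remains to satisfy \eqref{pattern}, $\sum_iH_i=\Sigma$, and
\begin{equation}\label{action}
H_i\xi_i=p_i-p_{i-1}\qquad\text{for all }i.
\end{equation}
For $a\le n$, let the $a$th row and column of $H_a$ both equal the $a$th row of $C$, and let its other off-diagonal entries vanish. Then \eqref{pattern} holds. Coordinate $a$ of \eqref{action} for $i=a$ follows from \eqref{offset} and $(p_a)_a=0$. The other coordinates determine the remaining diagonal entries of $H_a$.

For $i>n$, choose any symmetric $H_i$ satisfying \eqref{action}. We then correct the last three to obtain the sum $\Sigma$. This is possible because the spaces $\{H=H^T:H\xi_i=0\}$, $i=N-2,N-1,N$, together span the symmetric matrices. To see this, note that a symmetric matrix orthogonal to all three defines a quadratic form vanishing on three distinct hyperplanes. Such a form is zero.

Finally, put $q_i(x)=\frac12(x-x^\circ)^T(H_i-\Sigma/N)(x-x^\circ)$ and apply \textit{Lemma \ref{lem1}}. \hfill$\square$

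\medskip
This mechanism needs both the positive determinant and the directed links. As the real variable $s$ increases from $0$ to $\infty$, the matrix $s^2\Psi(s)$ moves continuously from $N^{-2}[e_a^T\Sigma e_b]$ to $\diag(e_a^TH_ae_a)$, which is positive definite under (P3). If $\det\Sigma<0$, its determinant changes sign. If $\mathcal L$ is symmetric and $\Sigma$ has a negative eigenvalue, then it is symmetric and its least eigenvalue changes sign. In both cases (P3) fails. Undirected networks thus require a different construction.

\subsection{Traps of the Discretization and of Undirected Networks}
The motion above uses ties in the linear subproblems. The next result does not.

\begin{theorem}\label{thm2}
Let $\Omega$ be the unit ball of $\mathbb R^4$. There are a connected undirected graph with twelve agents, quadratic costs with $F(x)=-\|x\|^2$, and $\delta_0>0$ with the following properties. For these costs, and for all costs sufficiently close in $C^2(\Omega)$, let $x^\circ$ be the global maximizer of their average. Then:
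\begin{itemize}
\item[i).] $x^\circ$ is a trap of \textit{Algorithm \ref{alg}} for every gain in \textit{Assumption \ref{ass}}, and every linear subproblem along the trapped solutions has a unique solution;
\item[ii).] $x^\circ$ is a trap of \eqref{d1} and \eqref{d2} whenever $0<\delta\le\delta_0$, $\eta^k>0$, $\eta^k\to0$ and $\eta^{k+1}/\eta^k\to1$, for example when $\eta^k=2/(k+1)$;
\item[iii).] both statements remain true if, at all times, each $v_i$ is displaced arbitrarily by at most $\delta_0$ and each agent's gain is multiplied by an arbitrary factor in $[1-\delta_0,1+\delta_0]$.
\end{itemize}
\end{theorem}

Index the agents by $(j,\sigma)\in\mathbb Z_6\times\{-1,1\}$. For each $\sigma$, join the six agents in a cycle with unit weights. Then add the weight $w/12$ to every pair of agents. Identify $\mathbb R^4$ with $\mathbb C^2$, and put
$$D_j=\diag(e^{\ii\pi j/3},e^{-\ii\pi j/3}),\qquad X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \theta=\sqrt{3/8}.$$
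The costs are
$$f_{j\sigma}(x)=-\tfrac12x^*Q_{j\sigma}x,\qquad Q_{j\sigma}=D_jXD_j^*+w(\sigma\theta+\epsilon)I.$$
Since $\sum_jD_jXD_j^*=0$, their average is $-\frac12w\epsilon\|x\|^2$. Multiplying all costs by $2/(w\epsilon)$ only rescales $\bm y$ and $\bm z$, so we keep the present normalization.

Let $\bm Q=\diag(Q_{j\sigma})$. Magnifying the motion near the maximizer by $1/\beta$ will lead to the autonomous system
\begin{equation}\label{limit}
\dot{\bm\xi}=-\bm L\bm\xi+\bm v,\qquad \dot{\bm\psi}=-\bm L\bm\zeta,\qquad \bm\zeta=\bm\psi+\bm Q\bm\xi,\qquad v_i=\frac{\zeta_i}{\|\zeta_i\|}
\end{equation}
on the subspace $\sum_i\psi_i=0$. The appendix proves the following.

\begin{lemma}\label{lem2}
For every sufficiently small $\epsilon>0$, and then every sufficiently small $w>0$, system \eqref{limit} has an asymptotically stable invariant two-dimensional torus $K$ on which no $\zeta_i$ vanishes.
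\end{lemma}

We fix such $\epsilon$ and $w$ and prove \textit{Theorem \ref{thm2}}.

\noindent\textbf{Proof.}

Let $K_r$ be the open $r$-neighborhood of $K$. Choose $r_1$ so that the field \eqref{limit} is smooth on $K_{3r_1}$. By asymptotic stability, there are $r_0<r_1$ and $T>0$ such that solutions from $K_{r_0}$ stay in $K_{r_1}$ and lie in $K_{r_0/2}$ from time $T$ on.

Gronwall's inequality then gives $\varrho>0$ with the following property. Add to the field any time-dependent error of norm at most $\varrho$ on $K_{2r_1}$. Then every solution from $K_{r_0}$, and every Euler sequence with step at most $\varrho$, stays in $K_{2r_1}$ and returns to $K_{r_0}$ at a time in $[T,T+1]$. By repetition it stays in $K_{2r_1}$ forever.

\noindent i). For the given or the perturbed costs, substitute
$$x_i=x^\circ+\beta\xi_i,\qquad y_i=-\nabla f_i(x^\circ)-\beta\psi_i,\qquad z_i=-\beta\zeta_i.$$
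Then $\sum_i\psi_i=0$, and with $\bm x^\circ=1_N\otimes x^\circ$ the dynamics becomes
\begin{align*}
\dot{\bm\xi}&=-\bm L\bm\xi+\bm v-\bm x^\circ-(\beta+\dot\beta/\beta)\bm\xi,\\
\dot{\bm\psi}&=-\bm L\bm\zeta-(\dot\beta/\beta)\bm\psi,\\
\bm\zeta&=\bm\psi-\big(G(\bm x^\circ+\beta\bm\xi)-G(\bm x^\circ)\big)/\beta.
\end{align*}
Let $\Delta$ be the $C^2$ size of the perturbation. We have $\|x^\circ\|=O(\Delta)$ and, on $K_{2r_1}$, $\bm\zeta=\bm\psi+\bm Q\bm\xi+O(\Delta)$. For small $\Delta$, no $\zeta_i$ vanishes there, so $v_i=\zeta_i/\|\zeta_i\|$ is unique.

The field differs from \eqref{limit} by $O(\Delta+\beta+|\dot\beta|/\beta)$. This is less than $\varrho/2$ when $\Delta$ is small and $t\ge t_0$ with $t_0$ large. Hence $\bm\xi$ stays bounded whenever $(\bm\xi,\bm\psi)(t_0)\in K_{r_0}$, and $x_i(t)=x^\circ+O(\beta(t))$.

\noindent ii). Make the same substitution with $\beta^k=\eta^k/\delta$. A step of \eqref{d1} becomes an Euler step of length $\delta$ for \eqref{limit}, with field error
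$$O\big(\Delta+\beta^k+\delta^{-1}|\beta^k/\beta^{k+1}-1|\big).$$
A step of \eqref{d2} adds $-\delta\eta^k\bm L(\bm v^k-\bm x^k)$ to $\bm x^{k+1}$ and $-\delta\bm L(G(\bm x^{k+1})-G(\bm x^k))$ to $\bm y^{k+1}$. Both terms are $O(\delta^2\beta^k)$, so they add $O(\delta)$ to the field error. Choose $\Delta$ and $\delta_0$ small, and then $k_0$ large. The total error is less than $\varrho/2$, and $x_i^k=x^\circ+O(\beta^k)$.

\noindent iii). Keep the nominal gain in the substitution. The stated errors add $O(\delta_0)$ to the field, which is less than $\varrho/2$ after $\delta_0$ is reduced. \hfill$\square$

\section{Numerical Examples}\label{sec4}
The first experiment in \cite{chen} uses quadratic costs, a square and a directed ring. These ingredients already produce a trap with three agents. All numbers below are exact, and no simulation is involved.

Take $\Omega=[-1,1]^2$ and $f_i(x)=\frac12x^TH_ix$, where
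$$H_1=\begin{bmatrix}1&-5\\-5&-3\end{bmatrix},\qquad H_2=\begin{bmatrix}7&0\\0&1\end{bmatrix},\qquad H_3=\begin{bmatrix}-10&6\\6&1\end{bmatrix}.$$
For $x=(a,b)$, the global cost is
$$F(x)=-\tfrac16\big(a^2+(a-b)^2\big).$$
Its minimum is $-5/6$, and its unique maximizer is the origin. Table \ref{tab} verifies (P1) and (P2).

\begin{table}[h]
\caption{Data for \textit{Lemma \ref{lem1}} on the directed ring with three agents.}\label{tab}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{c|c|c|c|c|c}
\hline\hline
$i$&$\Phi_i$&$\xi_i$&$v_i^\circ=\xi_i-\xi_{i-1}$&$p_i$&$H_i\xi_i=p_i-p_{i-1}$\\ \hline
1&top edge&$(0,-1)$&$(0,1)$&$(0,1)$&$(5,3)$\\
2&right edge&$(1,-1)$&$(1,0)$&$(7,0)$&$(7,-1)$\\
3&lower left vertex&$(0,-2)$&$(-1,-1)$&$(-5,-2)$&$(-12,-2)$\\
\hline\hline
\end{tabular}
\end{table}

Step ii) in the proof of \textit{Theorem \ref{thm1}} applies to this ring, with
$$\Sigma=\begin{bmatrix}-2&1\\1&-1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\\-5&1\end{bmatrix},\qquad \det(\Sigma+\tau C)=(1+\tau)^2.$$
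So (P3) holds and the origin is a robust trap. For $\beta=1/t$, the trapped solutions satisfy $tx_i(t)\to\xi_i$. The cost of the average decision is then $-\frac{13}{27}t^{-2}+o(t^{-2})$, which tends to the largest value of $F$.

\section{Discussions}\label{sec5}
We showed that consensus, gradient tracking and a vanishing gain do not make a projection-free network behave like one FW agent. The network can converge to the global maximizer, and the effect persists under perturbation of the costs. In the second construction it also persists with symmetric links and in discrete time. The convex results of \cite{chen} are unaffected.

The results have limits. The attracting sets that we construct shrink with the initial gain, and we do not estimate how often traps occur in applications. The local Hessians differ substantially from one another, and we do not know whether traps at maximizers exist when they coincide. We have also not settled critical points with negative Hessian determinant, which include maximizers in odd dimension. The remark after \textit{Theorem \ref{thm1}} excludes only the mechanism of \textit{Lemma \ref{lem1}} for them. Finally, multiplying each gain by the local gap $z_i^T(x_i-v_i)$ would remove the scale invariance used here. Whether this restores avoidance of maximizers is left open.

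\section*{Appendix}
\section*{Proof of \textit{Lemma \ref{lem1}}}
Translate so that $x^\circ=0$. We use $(\bm x,\bm z)$ as the state, subject to $\sum_iz_i=\sum_i\nabla f_i(x_i)$. With $\bm H(\bm x)=\diag(\nabla^2f_i(x_i))$, we have $\dot{\bm z}=-\bm L\bm z+\bm H(\bm x)\dot{\bm x}$. Let $P=I-EE^T$ be the orthogonal projection onto $\ker E^T$.

We shall twice use the implication
\begin{equation}\label{inj}
P\bm L\bm d=0\ \text{ and }\ \textstyle\sum_iH_id_i=0\quad\Longrightarrow\quad\bm d=0.
\end{equation}
To prove it, write $\bm L\bm d=E\gamma$. Summing over the agents gives $\sum_a\gamma_ae_a=0$, so $\gamma=0$ and all $d_i$ are equal. They vanish because $\Sigma$ is invertible.

\noindent i). \emph{The sliding equations.} For small $\bm x$, the matrix $E^T\bm H(\bm x)E$ is diagonal with positive entries. Put
$$\bm u=P\big(-\bm L\bm x+\beta(\bm v^\circ-\bm x)\big),$$
and let $\bm m$ be the unique vector with
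$$P\bm m=\bm u,\qquad E^T\big(\bm H(\bm x)\bm m-\bm L\bm z\big)=0.$$
It is linear in $Y=(\bm u,\bm z)$, with coefficients continuous in $\bm x$. On any interval where $v_i\in\Phi_i$ for all $i$ and $E^T\bm z=0$, we have $\dot{\bm x}=\bm m$. Therefore
$$\dot{\bm u}=-P(\bm L+\beta I)\bm m+\dot\beta P(\bm v^\circ-\bm x),\qquad \dot{\bm z}=-\bm L\bm z+\bm H(\bm x)\bm m.$$
Write this as
\begin{equation}\label{slide}
\dot Y=A(\bm x,\beta)Y+\dot\beta\,b(\bm x)\qquad\text{on }(\ker E^T)^2,
\end{equation}
with $A$ and $b$ continuous. Let $A_0=A(0,0)$ and $Y^\circ=(P\bm\xi,\bm p)$. By (P2), the value of $\bm m$ at $\bm x=0$ and $Y=Y^\circ$ is $\bm\xi$. So (P1) and (P2) give $A_0Y^\circ+b(0)=0$.

\noindent ii). \emph{$A_0$ is Hurwitz.} An eigenvector with eigenvalue $s$ satisfies
$$(sI+\bm L)\bm m=E\gamma,\qquad (sI+\bm L)\bm z=\bm H\bm m,\qquad E^T\bm z=0$$
for some $\gamma$. If $\re s\ge0$ and $s\ne0$, then $\Psi(s)\gamma=0$. By (P3), $\gamma=0$, and hence $\bm m=\bm z=0$. If $s=0$, then \eqref{inj} gives $\bm m=0$. All $z_i$ are then equal, and $E^T\bm z=0$ makes them zero. So no eigenvalue has $\re s\ge0$.

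\noindent iii). \emph{The trapping set.} Let $S$ be positive definite with $A_0^TS+SA_0=-I$, and put $Z=Y/\dot\beta-Y^\circ$. Define
$$\mathcal T(t)=\{(\bm x,\bm z):\ \|\bm x\|<r,\ E^T\bm z=0,\ Z^TSZ<\varepsilon\}.$$
Let $\overline{\mathcal T}(t)$ be the same set with weak inequalities.

The vectors that expose $\Phi_i$ form an open subset of $e_i^\perp$ for $i\le n$, and of $\mathbb R^n$ for $i>n$. Fix $\varepsilon$ so small that $z_i/\dot\beta$ exposes $\Phi_i$ on $\overline{\mathcal T}(t)$. As $\dot\beta<0$, this means that $\arg\min_{v\in\Omega}z_i^Tv=\Phi_i$.

By \eqref{inj}, the map $\bm x\mapsto(\bm u,\sum_i\nabla f_i(x_i))$ has an invertible derivative at $\bm x=0$, $\beta=0$. Fix $r$ small. The implicit function theorem expresses $\bm x$, uniquely in $\|\bm x\|\le r$, as a $C^1$ function of small $(\bm u,\sum_iz_i,\beta)$. Its derivative in $\beta$ at zero is $\bm\xi$, because $\bm L\bm\xi=\bm v^\circ$ and $\sum_iH_i\xi_i=0$.

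On $\overline{\mathcal T}(t)$ we have $Y=O(|\dot\beta|)=o(\beta)$. Hence $\mathcal T(t)$ is nonempty for large $t$, and uniformly on $\overline{\mathcal T}(t)$,
\begin{equation}\label{asym}
\bm x=\beta\bm\xi+o(\beta),\qquad \hat{\bm v}:=\bm x+(\bm m+\bm L\bm x)/\beta=\bm v^\circ+o(1).
\end{equation}
Also $P\hat{\bm v}=P\bm v^\circ$ at every state with $\|\bm x\|\le r$. So for large $t$, each $\hat v_i$ lies in the relative interior of $\Phi_i$ on $\overline{\mathcal T}(t)$.

\noindent iv). \emph{Sliding is forced.} Fix a large time $t$ and a state in $\overline{\mathcal T}(t)$. At all nearby times and states we have $v_i\in\Phi_i$, because $\Omega$ is a polytope. There $\dot{\bm x}=\bm m+\beta(\bm v-\hat{\bm v})$, and $\bm v-\hat{\bm v}$ lies in the range of $E$. Consequently
$$\frac{d}{dt}e_a^Tz_a=\beta\,\big(e_a^T\nabla^2f_a(x_a)e_a\big)\,e_a^T(v_a-\hat v_a),\qquad a\le n.$$
If $e_a^Tz_a\ne0$, then $v_a$ is the endpoint of $\Phi_a$ that minimizes $z_a^Tv$. The right-hand side then has the sign opposite to $e_a^Tz_a$, and it is locally bounded away from zero.

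Thus every solution through a state of $\overline{\mathcal T}(t)$ keeps $E^T\bm z=0$ for a positive time. Moreover, speeds are locally bounded, so every solution starting close enough to a state of $\mathcal T(t_0)$ enters $\mathcal T(t)$ shortly after $t_0$.

\noindent v). \emph{Invariance.} Along a solution in $\overline{\mathcal T}(t)$, equations \eqref{slide} and \eqref{asym} give
$$\dot Z=\big(A(\bm x,\beta)-(\ddot\beta/\dot\beta)I\big)(Z+Y^\circ)+b(\bm x)=A_0Z+o(1).$$
For large $t$, the function $Z^TSZ$ is therefore strictly decreasing near the level $\varepsilon$. The level $\|\bm x\|=r$ is excluded by \eqref{asym}. Together with iv), this shows that no solution leaves $\mathcal T(t)$. So $0$ is a trap, and \eqref{asym} is the stated expansion.

\noindent vi). \emph{Robustness.} A small $C^2$ perturbation moves $x^\circ$ and $\bm H$ slightly. Move $v_1^\circ,\dots,v_n^\circ$ along their edges to restore $\sum_iv_i^\circ=Nx^\circ$. Next solve the equation in (P1) together with $\sum_iH_i\xi_i=0$. Then solve the equation in (P2) together with $E^T\bm p=0$.

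Each of these solutions is unique and depends continuously on the data, so (P1) and (P2) persist. The inequalities $e_a^TH_ae_a>0$ and the Hurwitz property of $A_0$ also persist, and they are all that iii)--v) need from (P3). \hfill$\square$

\section*{Proof of \textit{Lemma \ref{lem2}}}
\noindent i). \emph{The torus.} Put $\omega=1+w$, and multiply the variables of agent $(j,\sigma)$ by $e^{-\ii\omega t}D_j^*$. The system remains autonomous. The derivative $d/dt$ becomes $d/dt+\ii\omega$, and $Q_{j\sigma}$ becomes $\tilde Q=X+w(\sigma\theta+\epsilon)I$.

On the Fourier mode $e^{\ii\pi lj/3}$, the Laplacian now acts on the two complex coordinates as $L_l=\diag(\Lambda_{l+1},\Lambda_{l-1})$. Here $\Lambda_l$ acts on the index $\sigma$, and
$$\Lambda_0=w\Pi,\qquad \Lambda_l=(\lambda_l+w)I\ \ (l\ne0),\qquad (\lambda_0,\lambda_{\pm1},\lambda_{\pm2},\lambda_3)=(0,1,3,4).$$
The matrix $\Pi$ is the projection onto vectors that are odd in $\sigma$.

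Let $e_\pm=(1,\pm1)^T/\sqrt2$, so that $Xe_\pm=\pm e_\pm$. For arbitrary phases $\varphi_{1},\varphi_{-1}$, substitution shows that
$$v_{j\sigma}=e^{\ii\varphi_\sigma}e_+,\qquad \xi_{j\sigma}=\frac{v_{j\sigma}}{(1+\ii)\omega},\qquad \zeta_{j\sigma}=r_\sigma v_{j\sigma},\qquad \psi_{j\sigma}=\ii\zeta_{j\sigma}$$
is an equilibrium, where $r_\sigma=(1+w(\sigma\theta+\epsilon))/(2\omega)>0$. These equilibria form a torus $K$, and in the original variables they satisfy $\sum_i\psi_i=0$.

We use the following standard fact \cite{aulbach}. A compact two-dimensional manifold of equilibria of a smooth field is asymptotically stable if, at each of its points, all but two eigenvalues of the linearization have negative real part. Multiplication by $e^{\ii\omega t}$ is an isometry preserving $K$, so it suffices to verify this condition. All estimates below are uniform in the phases, by compactness.

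\noindent ii). \emph{The linearization.} From now on $v$ and $\zeta$ denote perturbations. Treat their complex conjugates as independent variables $v^\dagger$ and $\zeta^\dagger$. The Fourier modes decouple. In mode $l$, a perturbation proportional to $e^{qt}$ satisfies
\begin{equation}\label{transfer}
\zeta=T_l(q+\ii\omega)v,\qquad \zeta^\dagger=T_{-l}(q-\ii\omega)v^\dagger,\qquad T_l(s)=s(s+L_l)^{-1}\tilde Q(s+L_l)^{-1}.
\end{equation}
In the components along $e_\pm$, the derivative of $\zeta/\|\zeta\|$ gives
\begin{equation}\label{oracle}
v_-=\frac{\zeta_-}{r_\sigma},\qquad v_-^\dagger=\frac{\zeta_-^\dagger}{r_\sigma},\qquad v_+=\frac{\zeta_+-e^{2\ii\varphi_\sigma}\zeta_+^\dagger}{2r_\sigma},\qquad v_+^\dagger=-e^{-2\ii\varphi_\sigma}v_+.
\end{equation}
Substituting \eqref{transfer} into \eqref{oracle} gives a system $(I-M_l(q))\,col\{v,v^\dagger\}=0$. Before we impose $\sum_i\psi_i=0$, the characteristic polynomial of mode $l$ is
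$$\det(q+\ii\omega+L_l)^2\,\det(q-\ii\omega+L_{-l})^2\,\det(I-M_l(q)).$$

\noindent iii). \emph{The spectrum at $w=0$.} Here the two cycles decouple and $r_\sigma=1/2$. Moreover $T_l(s)=sX/d_l(s)$, where $d_l(s)=(s+\lambda_{l+1})(s+\lambda_{l-1})$. With $s_\pm=q\pm\ii$, the characteristic polynomial for one cycle is
$$\big(d_l(s_+)+2s_+\big)\big(d_l(s_-)+2s_-\big)\big(d_l(s_+)d_l(s_-)-s_+d_l(s_-)-s_-d_l(s_+)\big).$$
For $l\ne\pm1$, the quadratic $d_l(s)+2s$ has positive coefficients, so the first two factors are Hurwitz. The rest is as follows.
\begin{itemize}
\item For $l=0$, the third factor is $q(q^3+2q^2+4q+4)$. The cubic is Hurwitz because $2\cdot4>4$.
\item For $l=\pm2,3$ and $\re s\ge0$, $s\ne0$, we have $\re(d_l(s)/s)\ge5$. So $|s/d_l(s)|\le1/5$ in the closed right half-plane, and the third factor is Hurwitz.
\item For $l=\pm1$, the whole polynomial is $s_+^2s_-^2(s_++5)(s_-+5)(q+2)^2$.
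\end{itemize}

For small $w$, the two zero eigenvalues remain zero, because $K$ consists of equilibria. Each of the modes $l=\pm1$ has four eigenvalues near $\ii$ and four near $-\ii$. One eigenvalue in each group belongs to the conserved sum $\sum_i\psi_i$ or its conjugate, and the constraint removes it. Three remain in each group.

Conjugation maps $(l,q)$ to $(-l,\bar q)$. Reflecting $j$ and exchanging the two coordinates maps $(l,q)$ to $(-l,q)$. It therefore suffices to locate the three eigenvalues of mode $l=-1$ near $-\ii$.

\noindent iv). \emph{The three remaining eigenvalues.} Put $q=-\ii\omega+ws$ and let $w\to0$, with $s\notin\{0,-1\}$. Then $T_1(q-\ii\omega)\to X/(3-2\ii)$. Eliminating the conjugate variables from \eqref{oracle} leaves
$$\zeta_+=av_+,\qquad \zeta_-=\tfrac12v_-,\qquad a=1-\frac1{3-2\ii}=\frac{10-2\ii}{13}.$$
In the two complex coordinates, this reads
$$\zeta=\begin{bmatrix}\rho I&\rho'I\\ \rho'I&\rho I\end{bmatrix}v,\qquad \rho+\rho'=a,\qquad \rho-\rho'=\tfrac12.$$

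Split each coordinate into its even and odd parts in $\sigma$. Since $L_{-1}=\diag(w\Pi,(3+w)I)$,
$$T_{-1}(ws)\to\begin{bmatrix}U&V\\V&0\end{bmatrix},\qquad
U=\begin{bmatrix}\dfrac\epsilon s&\dfrac\theta{s+1}\\[8pt] \dfrac\theta{s+1}&\dfrac{\epsilon s}{(s+1)^2}\end{bmatrix},\qquad
V=\frac13\diag\Big(1,\frac s{s+1}\Big).$$
Eliminating the second coordinate leaves the matrix
$$\rho I-\frac{(\rho'I-V)^2}{\rho}-U=\frac{(aI-V)(\frac12I+V)}{\rho}-U
=\frac1\mu\diag\Big(1,\frac{(s+\alpha)(s+\frac35)}{(s+1)^2}\Big)-U,$$
where
$$\mu=\frac12\Big(\frac1{a-\frac13}+\frac65\Big)=\frac{81+18\ii}{50},\qquad \alpha=\frac a{a-\frac13}=\frac{42+6\ii}{25}.$$
Hence $\det(I-M_{-1}(q))$ converges, locally uniformly for $s\notin\{0,-1\}$, to a nonzero constant multiple of $\chi(s)/(s(s+1)^2)$, where
$$\chi(s)=(s-\epsilon\mu)\big((s+\alpha)(s+\tfrac35)-\epsilon\mu s\big)-\tfrac38\mu^2s.$$

\noindent v). \emph{The cubic $\chi$ is Hurwitz.} At $\epsilon=0$ we have $\chi(s)=s(s^2+bs+c)$, with the exact values
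$$b=2.28+0.24\,\ii,\qquad c=0.07245-0.2934\,\ii.$$
A quadratic $s^2+bs+c$ is Hurwitz if and only if $\re b>0$ and
$$(\re b)^2\re c+\re b\,\im b\,\im c>(\im c)^2.$$
Here the left side exceeds $0.21$ and the right side is less than $0.09$. Also $1-b+c\ne0$, so $-1$ is not a root.

For small $\epsilon>0$, the root at zero moves to $3\alpha\mu\epsilon/(5c)+O(\epsilon^2)$. Its real part is negative, because
$$\re\frac{5c}{3\alpha\mu}=\re\frac1\mu-\frac38\re\frac{5\mu}{3\alpha}=\frac{10}{17}-\frac38\cdot\frac{13}8=-\frac{23}{1088}.$$
So for every small $\epsilon>0$, the three roots $s_1,s_2,s_3$ of $\chi$ have negative real part and differ from $-1$.

Fix such an $\epsilon$. By Rouch\'e's theorem, for small $w$ mode $-1$ has three eigenvalues $-\ii\omega+ws_k+o(w)$, counted with multiplicity. They differ from the eigenvalue $-\ii\omega$ of the conserved sum, so they are the three left over in iii). Their real parts are negative, and hence $K$ is asymptotically stable. \hfill$\square$

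\end{document}
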